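\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Deterministic Collaborative Caching of Unequal-Size Videos in Hierarchical Networks: A Linear Ratio with Spare Room, an Exponential Worst Case Without}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online video caching across $N$ small-cell base stations (SBSs) that fetch videos from each other and, optionally, from a remote server. Requests are arbitrary, delivery and relocation are both charged, and a deterministic algorithm is compared with the best offline schedule. Let $m$ be the total cache capacity in units of the smallest video, and suppose that every cache can hold the largest video. For equal-size videos on hierarchical (ultrametric) networks of any depth, we give an $O(m)$-competitive algorithm that uses no extra space. This is optimal, and proves the distributed paging conjecture of Bartal, Fiat and Rabani for these networks. We then show that the linear bound fails exponentially when sizes differ. With video sizes $3$, $4$ and $5$ and identical caches, there are deep hierarchies on which every deterministic algorithm has ratio $2^{\Omega(N)}$, which is $2^{\Omega(m)}$ for caches of constant size. This remains true if each online cache has spare room smaller than a fifth of the largest video. Spare room of twice the largest video restores the ratio $O(m)$, whether costs are independent of size or proportional to it. On arbitrary networks, both upper bounds hold with an additional factor $O(\log^4N)$.
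\end{abstract}

\section{Introduction}
Dense cellular networks place many small caches close to video viewers. An SBS can usually reach a neighboring cache much faster than a remote server, so the caches gain by acting as a pool. The pool must decide which videos deserve several copies, which should be kept only once, and whose space should hold them.

Mahboob, Kar and Chakareski \cite{MKC} solve this problem for known popularities and two delay values, local and remote. Their placement is optimal for unit-size videos. For arbitrary sizes it loses an $O(\epsilon)$ fraction of the delay savings, where $\epsilon$ is the ratio of the largest video to the smallest cache. Their algorithm is deterministic, so SBSs that share their request lists can each run it and arrive at the same placement. When demand changes, they re-estimate popularities over a manually chosen window and evaluate the result by simulation. This leaves two questions. What can a deterministic algorithm guarantee under changing demand? And is the packing of unequal videos still a small effect?

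In this paper, we answer both questions for hierarchical networks, in which SBSs are grouped into buildings, campuses, regions and so on, to any depth. For a single cache the best deterministic competitive ratio is linear in the capacity, with or without video sizes \cite{ST,Young}. For a pool with total capacity $m$, measured in units of the smallest video, we find three regimes.
\begin{itemize}
\item For equal sizes the ratio is $\Theta(m)$, with no extra space (Theorem~\ref{th:unit}). Bartal, Fiat and Rabani \cite{BFR} proved this for uniform networks in 1992 and conjectured an $O(m)$ bound for all networks.
\item For sizes $3$, $4$ and $5$ the ratio can be $2^{\Omega(N)}$, however small $\epsilon$ is (Theorem~\ref{th:lower}). The construction uses a deep hierarchy with widely separated delays.
\item For arbitrary sizes with $\epsilon\le1$, the ratio is again $O(m)$ if every online cache has room for two additional videos of the largest size (Theorem~\ref{th:sizes}). This enlarges each cache by a factor of at most $1+2\epsilon$.
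\end{itemize}
Thus an $O(\epsilon)$ fraction of the cache space, which matters little offline, separates linear from exponential online performance. The upper bounds extend to arbitrary networks at the price of a factor $O(\log^4N)$ (Theorem~\ref{th:general}).

\section{Related Work}
Static placement in hierarchical networks was solved for equal sizes in \cite{KPR}. Regret analysis, as in \cite{Paschos}, allows arbitrary requests but compares with a fixed placement. Our comparator may change its placement at every request.

With equal sizes, our problem is known as \emph{distributed paging} or \emph{constrained file allocation}. Deterministic and randomized algorithms for uniform networks appear in \cite{BFR} and \cite{HD}. The algorithm of \cite{ABF} handles general networks but enlarges every cache by a polylogarithmic factor. For hierarchies, Li \emph{et al.} \cite{Li} obtain a constant ratio by enlarging the caches by a factor linear in the depth. Bartal \cite{Bartal} gives a randomized polylogarithmic ratio when replication is forbidden. Paging with laminar slot restrictions \cite{Slots} is related but has uniform costs. The recent proof of the $k$-server conjecture \cite{CKZ} does not cover replication, local capacities or sizes. We know of no earlier $O(m)$ bound for hierarchies with exact capacities, and of no earlier exponential separation caused by file sizes.

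Several of our tools are borrowed. The credits follow Young's Landlord algorithm \cite{Young}. The quota updates are modeled on the tree algorithm of Chrobak and Larmore \cite{CL}, and the counters on file allocation in trees \cite{BFR,LRWY}. For general networks we use the random partitions of \cite{CKR}, summed over scales as in \cite{FRT}. The lower bounds average over many offline schedules, as in \cite{MMS}.

\section{Model and Formulation}
\label{sec:model}
Let $V$ consist of $N\ge2$ SBSs and possibly a remote server, and let $n=|V|$. Delays form a metric $d$ on $V$. The network is \emph{hierarchical} if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$. The two-delay network of \cite{MKC} is an example.

Video $k\in\{1,\dots,K\}$ has integer size $s_k$. The smallest size is $s_{\min}$ and the largest is $\sigma$. SBS $i$ has integer capacity $C_i\ge\sigma$. We write
\[
C(U)=\sum_{i\in U}C_i,\qquad C_{\rm tot}=\sum_iC_i,\qquad m=C_{\rm tot}/s_{\min}.
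\]
A \emph{placement} gives each video a nonempty set $X_k\subseteq V$ of locations, including the server if there is one, such that
\begin{equation}
\sum_{k:\,i\in X_k}s_k\le C_i\quad\text{for every SBS }i.
\label{eq:cap}
\end{equation}
We assume that a placement exists. An online algorithm has \emph{spare room} $B$ if it may use $C_i+B$ in place of $C_i$. Offline schedules always obey (\ref{eq:cap}).

Video $k$ has a cost factor $\gamma_k$ with $1\le\gamma_k\le s_k/s_{\min}$. The lower end models size-independent playout delay, as in \cite{MKC}, and the upper end models transferred bytes. Requests $(i,k)$, each a read or an update, arrive at SBSs one at a time. Costs are as follows.
\begin{itemize}
\item A \emph{read} costs $\gamma_k\,d(i,X_k)$.
\item An \emph{update} costs $\gamma_k$ times the length of a shortest tree connecting $i$ and $X_k$.\footnote{Updates are included to cover the full model of \cite{BFR}. Our lower bounds use only reads.}
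\item Between requests the placement may be changed. This \emph{relocation} costs, for each $k$, $M\gamma_k$ times the least total length of edges connecting every new copy to an old one. Here $M\ge1$ is a given integer.
\end{itemize}
Deletions are free. Capacities are checked after a relocation, so full caches may exchange videos.

An online algorithm is \emph{$\rho$-competitive} if its cost is at most $\rho$ times that of every offline schedule, plus a term independent of the request sequence. Constants hidden in our $O(\cdot)$ bounds are absolute.

\section{Algorithm and Analysis}
We first present the \emph{Quota and Credit Algorithm (QCA)} for unit sizes on a hierarchy. We keep $s_k$ and $\sigma$ in the formulas, since only the last phase changes for arbitrary sizes.

\subsection{Collaborative Caching for Unit Video Sizes}
For each integer $j$, the relation $d(x,y)\le2^j$ partitions $V$ into \emph{clusters} of level $j$. The distinct clusters form a tree with root $V$, singleton leaves and fewer than $2n$ members. If $j$ is the largest level of a cluster $c\ne V$, put
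\[
w_c=2^{j+1},\qquad \theta_c=w_c/8,\qquad \ell_c=w_c/16.
\]
The root and the clusters containing the server are \emph{pinned}. All others are \emph{free}.

Each pair $(c,k)$ is \emph{on} or \emph{off}. Being on is a promise that $c$ contains a copy of $k$. Pinned pairs are always on. Each free pair has a counter in $\{0,\dots,M\}$, a batch of requests and, while it is on, a credit.

Each cluster also has a \emph{quota} $z_c$, its budget for the total size of the distinct videos it stores. For pinned clusters this is the size of the whole catalog, and for the leaf of SBS $i$ it is $C_i$. The remaining quotas are \emph{adjustable} within $[0,C(c)]$. Put $\eta=\min_c\ell_c/\sigma$ and $\Delta_c=\sigma\eta/(M\ell_c)$. Then $1/\Delta_c$ is an integer.

Initially free pairs are off, batches are empty, and counters and adjustable quotas are zero. Phases II and III below are run once at the start. After serving each request $(i,k)$, QCA runs all three phases. Ties are broken in a fixed order.

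\smallskip\noindent\textbf{Phase I (Count):}
Let $c$ be the largest cluster containing $i$ with $(c,k)$ off, if there is one. If its counter equals $M$, add the request to its batch. If the batch now has $M$ requests, empty it and switch $(c,k)$ on with credit $M\theta_c$.

Next, increment the counter of $k$ in every free cluster containing $i$, unless it equals $M$. For an update, also decrement the positive counters of $k$ in all other free clusters. Switch off every pair whose counter is zero.

\smallskip\noindent\textbf{Phase II (Repair):}
Let $D_c$ be the total size of the videos that are on in $c$. If $k$ is on in $j_{u,k}$ children of $u$, put $R_u=\sum_ks_k(j_{u,k}-1)^+$. We require
\begin{align}
\lceil z_u\rceil+R_u&\le\sum_{c\text{ child of }u}\lfloor z_c\rfloor &&\text{for non-leaf }u,\tag{A}\\
D_c&\le z_c&&\text{for free }c.\tag{B}
\end{align}
The \emph{targets} of (A) at $u$ are the free on-pairs $(c,k)$ with $c$ a child of $u$ and $j_{u,k}\ge2$. The targets of (B) at $c$ are all on-pairs $(c,k)$. The \emph{window} of a target $(c,k)$ consists of the on-pairs $(c',k)$ with $c'\subseteq c$ and $w_{c'}\ge w_c/n$.

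While some constraint is violated, pick one and do the following.
\begin{enumerate}
\item If some target $(c,k)$ has no positive credit in its window, \emph{clear} it: switch off all $(c',k)$ with $c'\subseteq c$.
\item Otherwise take a \emph{step}. For each target, \emph{burn} $\eta$ from one positive credit in its window. In an A-step at $u$, lower $z_u$ by $\Delta_u$ and raise $z_c$ by $\Delta_c$ for every child $c$. In a B-step at $c$, raise $z_c$ by $\Delta_c$. Skip any change to a quota that is fixed or would leave its range.
\end{enumerate}

\noindent\textbf{Phase III (Place):}
Each cluster keeps an integer $q_c$, which is reset to whichever of $\lfloor z_c\rfloor,\lceil z_c\rceil$ is nearer to its previous value. We compute sets $S_c$ of videos from the root down, with $S_V$ the whole catalog. The \emph{excess} of $c$ is $e_c=\sum_{k\in S_c}s_k-q_c$. The phase uses two thresholds, which for unit sizes are $B=B'=0$.

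The \emph{guests} of $u$ are the videos of $S_u$ that are on in no child. Each child $c$ first receives the videos that are on in $c$, and keeps those of its former guests that are still guests of $u$. If $e_c>B$, it evicts guests until $e_c\le B'$. Unassigned guests are then given, one at a time, to a child of least excess. Finally, SBS $i$ stores $S_{\{i\}}$.

\smallskip
A cluster short of space thus tries three remedies at once: it pushes guests outward, pushes them into its children, and ages its duplicates. Our first guarantee is the following (proof in Appendix).

\begin{theorem}
\label{th:unit}
For unit-size videos on any hierarchical network, QCA uses no spare room and is $O(m)$-competitive.
\end{theorem}

\subsection{Collaborative Caching for Arbitrary Video Sizes}
Phases I and II deal only with total sizes and need no change. In Phase III, the guests may no longer fit exactly into the children's quotas. We therefore set $B=2\sigma$ and $B'=3\sigma/2$. Every non-leaf cluster has at least two children, so the overflow does not accumulate with depth. The gap between the thresholds prevents small changes from repeatedly moving a large video (proof in Appendix).

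\begin{theorem}
\label{th:sizes}
On any hierarchical network, for arbitrary sizes with $\sigma\le\min_iC_i$ and cost factors $1\le\gamma_k\le s_k/s_{\min}$, QCA with spare room $2\sigma$ is $O(m)$-competitive.
\end{theorem}

\subsection{Collaborative Caching on Arbitrary Networks}
In a general network, a request near the boundary of a cluster says little about the value of a copy inside it. Such requests should earn less credit.

A \emph{decomposition} is a tree of clusters with root $V$ and singleton leaves, in which every non-leaf is partitioned into at least two children. Each $c\ne V$ has a weight $w_c$, a power of two at least the diameter of its parent. Siblings have equal weights, and weights at least halve from parent to child. For some power of two $L\ge1$, each $c\ne V$ also has a \emph{depth function} $\lambda_c:V\to[0,w_c/L]$, positive exactly on $c$, with
\begin{equation}
\sum_c|\lambda_c(x)-\lambda_c(y)|\le d(x,y)\qquad(x,y\in V).
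\label{eq:lip}
\end{equation}
The \emph{zones} of $c$ are the nonempty sets $\{x:\theta/2<\lambda_c(x)\le\theta\}$ with \emph{scale} $\theta\in\{w_c/L,\,w_c/(2L),\dots\}$. The zone of scale $w_c/L$ is the \emph{core}.

QCA now keeps one batch per zone and video. A request joins the batch of the zone of $c$ that contains it, and a full batch of scale $\theta$ gives credit $M\theta$. We let $\ell_c$ be half the smallest scale of a zone of $c$. The Appendix constructs a decomposition with the following guarantee.

\begin{theorem}
\label{th:general}
Every network has a decomposition, fixed in advance, for which QCA is $O(m\log^4N)$-competitive. This holds for unit sizes with no spare room, and for the sizes and costs of Theorem~\ref{th:sizes} with spare room $2\sigma$.
\end{theorem}

\subsection{Distributed and Online Implementation}
QCA uses no popularity estimates and no estimation window. Its placement is a function of the ordered request list, so every SBS can compute it independently, as in \cite{MKC}. We assume that this list is shared after every request, and we do not charge for sharing it. We also make no claim about running time.

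\section{Performance Limits}
A linear lower bound for unit sizes is due to \cite{BFR}. Here is a short argument for any network with equal capacities $C$ and no server. Take $C$ ordinary videos and one extra video. An SBS $i$ that stores the extra video lacks some ordinary video $k$, and we request $(i,k)$. Compare with the $m=NC$ static placements that store all ordinary videos everywhere, except that one copy is replaced by the extra video. Exactly one of them pays for each request, and it pays no more than the online algorithm. Hence the ratio is at least $m$, and Theorem~\ref{th:unit} is tight.

Our main negative result shows that the spare room in Theorem~\ref{th:sizes} is necessary up to a factor of ten (proof in Appendix).

\begin{theorem}
\label{th:lower}
For all integers $h\ge1$ and $C\ge13$, there are a hierarchical network of $N=9(h+1)$ caches of capacity $C$ and a catalog with sizes $3$, $4$ and $5$ on which every deterministic algorithm with spare room less than $\sigma/5=1$ has competitive ratio at least
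\[
\frac{2^h-1}{220(h+1)}=2^{\Omega(N)}.
\]
This holds with or without a server, for every $M$ and all admissible cost factors.
\end{theorem}

Taking $C=13$ gives the bound $2^{\Omega(m)}$, and taking $C$ large makes $\epsilon=5/C$ arbitrarily small. The construction rests on the identities
\begin{equation}
3{+}5=4{+}4,\quad 4{+}5=3{+}3{+}3,\quad 3{+}3{+}4=5{+}5.
\label{eq:fills}
\end{equation}
They give a group of three caches three possible contents of the same total size, any one of which can be excluded by cheap local requests. Knowing how much a cluster should store then no longer determines what it should store. We arrange for each level of the hierarchy to double the number of offline schedules that the algorithm must compete with.

\section{Conclusion}
On hierarchical networks, deterministic collaborative caching has a linear competitive ratio when videos have equal sizes, or when each cache has room for two extra videos. With neither assumption, three video sizes can force an exponential ratio.

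Several questions remain. The conjecture of \cite{BFR} is still open on general networks, where our bound exceeds it by $O(\log^4N)$. Our exponential bound does not cover two video sizes or the two-delay network of \cite{MKC}. Finally, we have not determined how the best ratio decreases as the spare room grows.

\appendix

\section*{Proof of Theorems~\ref{th:unit} and \ref{th:sizes}}
We analyze QCA on an arbitrary decomposition. For free $c$, let
\[
E_c=\sum_{x\in c:\ \lambda_c(x)<w_c/L}\frac{C_x\,w_c}{\lambda_c(x)},
\]
and put $\Gamma=LC_{\rm tot}+(\log_2n)\sum_cE_c$.

Fix an offline schedule, the \emph{comparator}, and let $\mathrm{OPT}$ be its cost with every $\gamma_k$ replaced by $1$. While QCA processes a request, $Y=(Y_k)$ denotes the placement in which the comparator serves that request. We write $\lesssim$ for an inequality up to an absolute factor and an additive term independent of the requests. We will prove
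\begin{equation}
\text{cost of QCA with factors }s_k\ \lesssim\ \Gamma\cdot\mathrm{OPT}.
\label{eq:main}
\end{equation}
Since $1\le\gamma_k\le s_k/s_{\min}$, the ratio is then $O(\Gamma/s_{\min})$.

On a hierarchy, take $L=8$ and $\lambda_c=(w_c/8)\mathbf 1_c$. The clusters containing exactly one of $x,y$ form two chains and have weights below $2d(x,y)$, so (\ref{eq:lip}) holds. Every $E_c$ is zero, and (\ref{eq:main}) gives both theorems.

We begin with some simple facts. A counter never exceeds the counter of the same video in a free parent. A pair is switched on only when its parent pair is on. Hence the parent of an on-pair is always on, and free on-pairs have positive counters. Also $\ell_c<\lambda_c(x)$ for $x\in c$. Since $C_x\ge\sigma$, we have $\sigma w_c/\ell_c\le2(\sigma L+E_c)$. As $N\sigma\le C_{\rm tot}$,
\begin{equation}
\sum_{c\text{ free}}\sigma w_c/\ell_c=O(\Gamma).
\label{eq:kappa}
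\end{equation}

\subsection*{What the comparator pays}
For adjustable $c$, let $y_c$ be the total size of the distinct videos that $Y$ stores in $c$. For other clusters put $y_c=z_c$. Write $\operatorname{Var}$ for total variation over time.

A \emph{term} is a period during which a free pair $(c,k)$ stays on. Its zone $Z$ and scale $\theta$ are those of the batch that started it. Put
\[
Z^+=\{x:\theta/4<\lambda_c(x)<2\theta\}\subseteq c.
\]
A burn of this term's credit is \emph{exposed} if $Y_k\cap Z^+=\emptyset$ at that moment.

\begin{lemma}
\label{lem:opt}
Each of the following is $\lesssim\mathrm{OPT}$:
(a) $\sum_c(M\ell_c/\sigma)\operatorname{Var}(y_c)$ over adjustable $c$;
(b) the sum of $\ell_c$ over all counter decrements;
(c) $\eta$ times the number of exposed burns.
\end{lemma}
\begin{proof}
Consider nonnegative functions $g$ on $V$ with $\sum_g|g(x)-g(y)|\le3d(x,y)$, and let $H_{g,k}=\max_{x\in Y_k}g(x)$. If an edge set of length $a$ connects $x_g$ to $y_g$ for each $g$, then $\sum_g|g(x_g)-g(y_g)|\le3a$. Apply this to the edge sets paid for by the comparator. Summed over $g$ and $k$, each of the following is then $\lesssim\mathrm{OPT}$:
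\begin{itemize}
\item $M\operatorname{Var}(H_{g,k})$;
\item the sum of $(g(i)-H_{g,k})^+$ over requests $(i,k)$;
\item the sum of $(H_{g,k}-g(i))^+$ over updates $(i,k)$.
\end{itemize}
For the first item, note that decreases exceed increases by at most the initial value.

First use the functions $\ell_c\mathbf 1_c$. Since one video changes $y_c$ by at most $\sigma$, we get (a). For (b), consider the potential that equals the counter of $(c,k)$ when $Y_k\cap c=\emptyset$, and zero otherwise. It rises by at most $M$ when the comparator's last copy leaves $c$. It rises by at most one at a request from $c$ while no copy is there. Every decrement either lowers it by one, or is an update from outside $c$ while a copy is there. Multiplying by $\ell_c$ and using the three items gives (b).

For (c), use for every zone $Z$ of every free cluster $c$ the function
\[
g_Z=\min\{\theta/4,\ (\lambda_c-\theta/4)^+,\ (2\theta-\lambda_c)^+\}.
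\]
It is $1$-Lipschitz in $\lambda_c$, and any value lies in at most three of the intervals $(\theta/4,2\theta)$. So this family qualifies by (\ref{eq:lip}). The function $g_Z$ equals $\theta/4$ on $Z$ and vanishes outside $Z^+$.

Take a term with an exposed burn. Either $H_{g_Z,k}\le\theta/8$ at all $M$ requests of its batch, or $H_{g_Z,k}$ falls from above $\theta/8$ to zero between one of these requests and the burn. Either way the items above gain at least $M\theta/8$, while the term burns at most $M\theta$. For fixed $(Z,k)$, the periods from the start of a batch to the end of its term are disjoint. This proves (c).
\end{proof}

\subsection*{The number of repair steps}
The \emph{time} of a set of steps is $\eta$ times their number. Let $T_u$ be the time of the A-steps at $u$, and $T_B$ the time of all B-steps. For non-leaf $u$ put
\[
r_u=\sum_{c\text{ child of }u}y_c-y_u.
\]
If $Y$ stores $k$ in $p_k$ children of $u$, then $r_u\ge\sum_ks_k(p_k-1)^+$. By telescoping, $r=\sum_ur_u$ is a constant no larger than $C_{\rm tot}$.

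\begin{lemma}
\label{lem:time}
Phase II terminates. Moreover $T_B\lesssim\mathrm{OPT}$, and $T_u\lesssim\mathrm{OPT}$ for every $u$. The sum of $\eta r_u$ over all A-steps, where $u$ is the cluster of the step, is $\lesssim C_{\rm tot}\mathrm{OPT}$.
\end{lemma}
\begin{proof}
Call a step a \emph{miss} if some target $(c,k)$ has $Y_k\cap c=\emptyset$. That target's burn is exposed, so the time of all misses is $\lesssim\mathrm{OPT}$.

In an A-step at $u$ that is not a miss, $r_u\ge R_u$. Since (A) is violated,
\[
(\lceil z_u\rceil-y_u)+\sum_{c\text{ child of }u}(y_c-\lfloor z_c\rfloor)>0.
\]
So $z_u>y_u$, or $z_c<y_c$ for some child. In a B-step that is not a miss, $y_c\ge D_c>z_c$. Call the quota found in this way \emph{good}. It is adjustable and moves a full increment toward the comparator's value. It cannot overshoot, since that value is an integer.

For each non-leaf cluster $v$, define the following sums over adjustable $c$:
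\[
\Phi_v=\sum_{c\supseteq v}\frac{M\ell_c}{\sigma}(z_c-y_c)^++\sum_{c\not\supseteq v}\frac{M\ell_c}{\sigma}(y_c-z_c)^+.
\]
A step changes each summand by at most $\eta$. In an A-step at $u$, the summand of $u$ can rise only if $v\not\subseteq u$, and that of a child $c$ only if $v\subseteq c$. So at most one summand is able to rise, and none if $v=u$. If it belongs to a good quota, it does not rise. Any other good quota lowers its summand by $\eta$. A B-step changes only one quota. Consequently:
\begin{itemize}
\item a miss raises each $\Phi_v$ by at most $\eta$;
\item no other step raises any $\Phi_v$;
\item any other A-step at $u$ lowers $\Phi_u$ by at least $\eta$;
\item any other B-step lowers $\Phi_V$ by $\eta$.
\end{itemize}
During one run of Phase II, $Y$ is fixed and no pair is switched on. There are finitely many clearings and misses, and hence finitely many steps. Over the whole sequence, the comparator's moves raise $\Phi_v$ by $\lesssim\mathrm{OPT}$, by Lemma~\ref{lem:opt}(a). This bounds $T_u$ and $T_B$.

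For the last claim use $\Phi=\sum_vr_v\Phi_v$. A miss raises it by at most $\eta C_{\rm tot}$. Other steps do not raise it, and other A-steps at $u$ lower it by at least $\eta r_u$. Since $\sum_{v\subseteq c}r_v=C(c)-y_c$, cluster $c$ contributes to $\Phi$ exactly $M\ell_c/\sigma$ times
\[
(C(c)-y_c)(z_c-y_c)^++(r-C(c)+y_c)(y_c-z_c)^+.
\]
All four factors lie in $[0,C_{\rm tot}]$ and are $1$-Lipschitz in $y_c$. By Lemma~\ref{lem:opt}(a), the comparator raises $\Phi$ by $\lesssim C_{\rm tot}\mathrm{OPT}$ in total.
\end{proof}

\subsection*{The price of the terms}
Give each term of $(c,k)$ the \emph{price} $Ms_kw_c$, and let $P$ be the total price. Let $F$ be the sum of $s_kw_c$ over all counter decrements. Lemma~\ref{lem:opt}(b) and (\ref{eq:kappa}) give $F\lesssim\Gamma\,\mathrm{OPT}$.

\begin{lemma}
\label{lem:price}
$P\lesssim\Gamma\,\mathrm{OPT}$.
\end{lemma}
\begin{proof}
Give a burn in a term of $(c,k)$ of scale $\theta$ the \emph{value} $\eta s_kw_c/\theta$. If the term's credit is exhausted, these values add up to its price. We bound the total value in three groups.

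\noindent\emph{Group A: exposed burns.} Each has value $O(\eta\Gamma)$ by (\ref{eq:kappa}), so Lemma~\ref{lem:opt}(c) bounds the total by $\lesssim\Gamma\,\mathrm{OPT}$.

\noindent\emph{Group B: other burns in core zones.} Each has value $\eta Ls_k$. In a B-step at $c$, the videos involved are distinct and are stored by $Y$ in $c$. Their value is at most $\eta LC_{\rm tot}$.

In an A-step at $u$, consider a video $k$ with targets. Let $p$ be the number of children in which $k$ is both on and stored by $Y$. The video has at most $p$ unexposed burns. If $p\ge2$, then $p\le2(p-1)$. If $p=1$, it also has an exposed burn in this step. So the value in this step is at most $2\eta Lr_u$, plus $\eta L\sigma$ per exposed burn. Lemmas~\ref{lem:opt} and \ref{lem:time} give a total $\lesssim LC_{\rm tot}\mathrm{OPT}$.

\noindent\emph{Group C: all remaining burns.} In one step, those in a zone $Z$ of $c'$ belong to distinct videos stored by $Y$ in $Z^+$. Their value is at most $\eta C(Z^+)w_{c'}/\theta$. Each $x\in Z^+$ has $\lambda_{c'}(x)<2\theta\le w_{c'}/L$ and lies in at most three such sets. So the value at $c'$ is at most $6\eta E_{c'}$ per step.

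By the definition of windows, these burns occur only in B-steps and in A-steps at no more than $1+\log_2n$ ancestors of $c'$. Lemma~\ref{lem:time} bounds their total by $\lesssim\Gamma\,\mathrm{OPT}$.

It remains to consider terms whose credit is not exhausted. A term ended by a zero counter contains at least $M$ decrements, so such terms have total price at most $F$. When $(c,k)$ is cleared, its own term is exhausted and ends. Fewer than $2n$ unexhausted terms end with it, each of weight below $w_c/n$. Together they cost at most twice its price. Unfinished terms contribute only an additive constant.
\end{proof}

\subsection*{Feasibility and relocation cost}
We show from the root down that $e_c\le B$. The root has excess zero. By (B), a cluster without guests has excess at most zero, so evictions always reach their goal. Once all guests of $u$ are assigned, the sizes of the children's sets add up to the size of $S_u$ plus $R_u$. By (A), just before a guest $k$ is assigned,
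\[
\sum_{c\text{ child of }u}e_c\le e_u-s_k\le B-s_k.
\]
For unit sizes, some child therefore has excess at most $-1$. For $B=2\sigma$, some child has excess at most $(B-s_k)/2$. In both cases the chosen child has excess at most $B'$ after receiving $k$. So the placement needs only spare room $B$. Since $S_u$ is the union of its children's sets, it is exactly the set of videos stored in $u$.

Let $I_c$ be the total size of the videos that enter $S_c$ over time. Let $J_c$ be $\operatorname{Var}(q_c)$ plus the total size of all switches on and off at $c$.

The quantity $(e_c-B')^+$ rises only when a pair is switched on at $c$ or $q_c$ falls. A round of evictions resets it to zero. For unit sizes the evicted size equals this quantity. Otherwise the quantity exceeds $\sigma/2$, and the evicted size exceeds it by at most $\sigma$. So evictions from $c$ total at most $3J_c$.

A video enters a child of $u$ only because it entered $S_u$, was switched on or off in a child, or was evicted. Hence
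\[
\sum_{c\text{ child of }u}I_c\le I_u+4\sum_{c\text{ child of }u}J_c.
\]
Multiply by the children's common weight and sum over $u$. As weights halve and $I_V=0$, we get $\sum_cw_cI_c\le8\sum_cw_cJ_c$.

The relocation cost is at most $M\sum_cw_cI_c$. Indeed, fix a video and represent each cluster by an old copy in it if there is one, and by a new copy otherwise. For each cluster that the video enters, join its representative to that of its parent. These edges connect every new copy to an old one.

Each change of $q_c$ reduces $|q_c-z_c|$ by the same amount. So $\operatorname{Var}(q_c)\le\operatorname{Var}(z_c)$, and for adjustable $c$ with parent $u$,
\[
Mw_c\operatorname{Var}(q_c)\le\frac{\sigma w_c}{\ell_c}\,(T_c+T_u+T_B).
\]
The switches contribute at most $2P$ to $M\sum_cw_cJ_c$. By (\ref{eq:kappa}) and Lemmas~\ref{lem:time} and \ref{lem:price}, relocation costs $\lesssim\Gamma\,\mathrm{OPT}$.

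\subsection*{Service cost}
For a request $(i,k)$, let $c^*$ be the largest cluster containing $i$ in which $k$ is off. Put $w_{c^*}=0$ if there is none. A read costs at most $s_kw_{c^*}$, since the parent of $c^*$ has a copy. When $c^*$ exists, the request either increments the counter of $(c^*,k)$ or joins a batch. A counter has at most $M$ more increments than decrements, and each full batch starts a term. So the sum of $s_kw_{c^*}$ over all requests is $\lesssim F+P$.

An update costs at most $s_k\sum w_c$, summed over the clusters $c\not\ni i$ that store $k$. This follows by joining representatives as above, with $i$ representing every cluster that contains it. These clusters are of three kinds.
\begin{itemize}
\item Free clusters where $k$ is on have their counters decremented. They contribute at most $F$ over all updates.
\item Clusters hosting $k$ as a guest form one chain below each on-cluster $u$ without on-children. The chain weighs at most $w_u$ if $i\notin u$, in which case $u$ is free. For the at most one such $u$ containing $i$, it weighs at most $2w_{c^*}$.
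\item Pinned clusters not containing $i$ exist only if there is a server. They weigh at most $2w_c$ in total, where $c$ is the largest free cluster containing $i$. The comparator pays at least $\ell_c$ to reach the server, so (\ref{eq:kappa}) applies.
\end{itemize}
Service therefore costs $\lesssim\Gamma\,\mathrm{OPT}$. This proves (\ref{eq:main}). \hfill$\square$

\section*{Proof of Theorem~\ref{th:general}}
By (\ref{eq:main}), it suffices to find a decomposition with $L=O(\log n)$ and $\sum_cE_c=O(C_{\rm tot}\log^3n)$.

For each integer $j$, let $d_j$ be the shortest-path distance after all edges of length at most $2^j/n$ are given length zero. Then $d-2^j\le d_j\le d$. Positive values of $d_j$ exceed $2^j/n$, and $d_j$ is nonincreasing in $j$.

Following \cite{CKR}, choose a uniformly random order of $V$ and an independent uniform radius $R\in[2^{j-1},2^j]$. Assign each point to the first point within $d_j$-distance $R$. The resulting parts have $d$-diameter at most $3\cdot2^j$. Let $\delta_j(x)$ be the $d_j$-distance from $x$ to the complement of its part, or $\infty$ if the complement is empty. Points at $d_j$-distance zero share a part, so $\delta_j(x)>2^j/n$.

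Let $t\le2^j/4$, and let $y$ be the first point with $d_j(x,y)\le R+t$. If $d_j(x,y)\le R-t$, then all points within $t$ of $x$ are assigned to $y$, and $\delta_j(x)>t$. The probability that $y$ is the $a$-th nearest point to $x$ under $d_j$ and fails this condition is at most $(4t/2^j)/a$. Failure also requires $2^j/4<d_j(x,y)\le2\cdot2^j$. If $n_x(\rho)$ counts the points within $d$-distance $\rho$ of $x$, we obtain
\[
\Pr[\delta_j(x)\le t]\le\frac{4t}{2^j}\,G_j(x),\quad
G_j(x)=\sum_{a=n_x(2^j/4)+1}^{n_x(3\cdot2^j)}\frac1a.
\]
Each $a$ occurs for at most four values of $j$, so $\sum_jG_j(x)=O(\log n)$. Sum over the $O(\log n)$ dyadic ranges of $\delta_j(x)$ between $2^j/n$ and $2^j/4$. In expectation,
\begin{equation}
\sum_{\text{SBS }x}C_x\sum_{j:\ \delta_j(x)<2^j/4}\frac{2^j}{\delta_j(x)}=O(C_{\rm tot}\log^2n).
\label{eq:pad}
\end{equation}
Fix partitions for which (\ref{eq:pad}) holds.

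The clusters of level $j$ are the parts of the common refinement of the partitions with index at least $j$. If $j$ is the largest level of $c\ne V$, put $w_c=2^{j+3}$ and
\[
\lambda_c(x)=\min\{d_j(x,V\setminus c),\,2^{j-2}\}/\Lambda,
\]
where $\Lambda$ is the least power of two that is at least $1+2\lceil\log_2n\rceil$. Take $L=32\Lambda$. The weights have the required properties, and for $x\in c$,
\begin{equation}
d_j(x,V\setminus c)\ge\min_{j'\ge j}\delta_{j'}(x)>0.
\label{eq:ref}
\end{equation}

To check (\ref{eq:lip}), note that each level contributes at most $2\min\{d_j(x,y),2^{j-2}\}/\Lambda$. Levels with $2^j\le d(x,y)$ contribute at most $d(x,y)/\Lambda$ together. Levels with $2^j\ge n\,d(x,y)$ contribute nothing. At most $\lceil\log_2n\rceil$ levels remain, so (\ref{eq:lip}) holds.

Finally, suppose that $x\in c$ has $\lambda_c(x)<w_c/L$. By (\ref{eq:ref}), some $j'\ge j$ has $\delta_{j'}(x)<2^{j'}/4$ and
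\[
w_c/\lambda_c(x)\le\Lambda2^{j+3}/\delta_{j'}(x).
\]
Summing over $j\le j'$ shows that $\sum_cE_c$ is at most $16\Lambda$ times the left side of (\ref{eq:pad}). \hfill$\square$

\section*{Proof of Theorem~\ref{th:lower}}
Sizes and capacities are integers, so spare room below $1$ is of no use.

\subsection*{The network and the catalog}
Group the caches into $3(h+1)$ \emph{cells} of three. Cells $0,\dots,h$ have ranks $0,\dots,h$. The other $2(h+1)$ are \emph{storage cells} of rank $0$. Let $W=2^h$. Caches in the same cell are at distance $1$. Caches in different cells are at distance $W^j$, where $j$ is the larger rank. The server, if present, is at distance $W^{h+1}$ from every cache. This network is hierarchical.

Each cache has its own \emph{filler} videos, chosen to leave space $8$, $9$ and $10$ in the three caches of a cell. This is possible because every integer from $3$ upward is a sum of threes, fours and fives. The only ways to fill these spaces exactly are those in (\ref{eq:fills}). We use three contents, called \emph{letters}:
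\[
\begin{array}{c|ccc|c}
 &8&9&10&\text{numbers of }3,4,5\\\hline
\mathsf A&3,5&4,5&3,3,4&(3,2,2)\\
\mathsf A&4,4&3,3,3&5,5&(3,2,2)\\
\mathsf B&4,4&4,5&3,3,4&(2,4,1)\\
\mathsf C&4,4&3,3,3&3,3,4&(5,3,0)
\end{array}
\]
Identify each letter with its vector in the last column. These three vectors are linearly independent.

Besides the fillers, the catalog has $22(h+1)$ distinct videos, with size counts $(h+1)(\mathsf A+\mathsf B+\mathsf C)$. Its total size equals the total capacity. Thus, if every video is in some cache, each is cached exactly once and all caches are full.

Every cell \emph{owns} two of these videos of size $3$ and two of size $4$. Each letter has room for them. A \emph{demand} requires a particular video at a particular cache, and we always demand the fillers at their own caches. When every video is cached, demanding distinct owned videos of the following sizes restricts a cell to exactly the letters shown:
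\[
\begin{array}{c|cccccc}
\text{space}&\mathsf A,\mathsf B&\mathsf B,\mathsf C&\mathsf A,\mathsf C&\mathsf A&\mathsf B&\mathsf C\\\hline
8&-&4&4&3&4&4\\
9&4&-&3&4&4&3\\
10&3&3&-&3&3&3
\end{array}
\]
So we can allow any one or two letters in each cell.

\subsection*{A demand set for every binary string}
Call a difference of two distinct letters a \emph{shift}. Shifts are nonzero, and each determines its ordered pair of letters. Fix $b=(b_h,\dots,b_1)\in\{0,1\}^h$.

Start with $u_{h+1}=\mathsf A-\mathsf C$ and $v_{h+1}=\mathsf B-\mathsf C$. For $j=h,\dots,0$, let $p_j,q_j$ be the letters with $p_j-q_j=u_{j+1}-v_{j+1}$. Equivalently,
\begin{equation}
u_{j+1}+q_j=v_{j+1}+p_j.
\label{eq:merge}
\end{equation}
For $j\ge1$, the \emph{nominal} letter $\nu_j$ is $p_j$ if $b_j=0$ and $q_j$ if $b_j=1$. Let $\bar\nu_j$ be the other one, and put
\[
u_j=\bar\nu_j-\nu_j,\qquad v_j=u_{j+1}+q_j-\nu_j.
\]
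If $b_j=0$, then $v_j=v_{j+1}$ and $u_j-v_j=-u_{j+1}$. If $b_j=1$, then $v_j=u_{j+1}$ and $u_j-v_j=-v_{j+1}$. By induction $u_j$, $v_j$ and $u_j-v_j$ are shifts, so the construction is well defined. The letters $p_j,q_j$ depend only on the bits of $b$ above $j$. Put
\[
\tau(b)=\sum_{j=1}^h\nu_j+u_1+q_0.
\]

\begin{lemma}
\label{lem:safe}
For all strings $a\ne b$, there are letters $y_j(a,b)\in\{p_j,q_j\}$, $0\le j\le h$, with sum $\tau(b)$. The letter $y_j(a,b)$ depends only on the bits of $a$ at or above $j$ and the bits of $b$ strictly above $j$.
\end{lemma}
\begin{proof}
Let $t$ be the highest index with $a_t\ne b_t$. For $j\ge t$, take $p_j$ if $a_j=0$ and $q_j$ otherwise. Take $q_j$ for $j=t-1$, and $p_j$ for $j<t-1$. Which rule applies to $j$ is determined by the bits of $a$ and $b$ above $j$. This gives the stated dependence.

The partial sum $\sum_{l\ge j}(y_l-\nu_l)$ equals $u_t$ for $j=t$. By (\ref{eq:merge}) and the definition of $v_j$, it equals $v_j$ for $1\le j<t$. So the total is $\sum_j\nu_j+u_1+q_0$ if $t=1$, and $\sum_j\nu_j+v_1+p_0$ otherwise. Both equal $\tau(b)$.
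\end{proof}

In particular, $\tau(b)$ is a sum of $h+1$ letters. Hence $(h+1)(\mathsf A+\mathsf B+\mathsf C)-\tau(b)$ is a sum of $2(h+1)$ letters. The demand set $\mathcal D(b)$ forces these letters on the storage cells, and allows $p_j$ and $q_j$ in cell $j$. A placement \emph{satisfies} $\mathcal D(b)$ if it meets all these demands and caches every video. By Lemma~\ref{lem:safe}, each $a\ne b$ gives such a placement, with every owned video in its own cell.

We also decode letters $x=(x_h,\dots,x_1)$ into a string $\beta(x)$, from the top down. Compute $q_j$ from the bits already decoded, and set bit $j$ to $1$ exactly when $x_j=q_j$. Bit $j$ depends only on $x_j,\dots,x_h$.

\begin{lemma}
\label{lem:evade}
If a placement with letters $x$ satisfies $\mathcal D(b)$, then $\beta(x)\ne b$.
\end{lemma}
\begin{proof}
Counting the videos of each size gives $\sum_{j=0}^hx_j=\tau(b)$, where $x_0$ is the letter of cell $0$. If $\beta(x)=b$, then $x_j=\nu_j$ for all $j\ge1$, because $x_j\in\{p_j,q_j\}$. Then $x_0=u_1+q_0=v_1+p_0$. As $u_1$ and $v_1$ are nonzero, $x_0$ is neither $q_0$ nor $p_0$, a contradiction.
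\end{proof}

\subsection*{The adversary}
Requests come in rounds, and the first round uses an arbitrary string $b$. While the online algorithm does not satisfy $\mathcal D(b)$, we request an unmet demand or, if there is none, an uncached video at any cache. The round ends when the algorithm satisfies $\mathcal D(b)$, with letters $x$ say. The next round uses $b'=\beta(x)$. By Lemma~\ref{lem:evade}, $b'\ne b$ and the current placement does not satisfy $\mathcal D(b')$. So requests never stop, and each costs the algorithm at least $1$.

Consider a completed round other than the first, and let $j$ be the highest bit in which $b$ and $b'$ differ. These strings decode the algorithm's letters at the start and at the end of the round. So a cell of rank at least $j$ has changed its letter. Some video was brought into that cell from outside, at relocation cost at least $MW^j$.

We compare with $2^h-1$ offline schedules, labeled by the strings $a\ne b$. During the round, schedule $a$ satisfies $\mathcal D(b)$ with the letters $y_l(a,b)$, keeping owned videos in their cells. Requests for demands cost these schedules nothing. A request for a video $k$ that the algorithm has not cached costs them at most $2^h\gamma_kW^h=\gamma_kW^{h+1}$ in total, which is what the algorithm pays.

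At the end of the round, the schedule labeled $b'$ takes the label $b$. All others keep their labels, and each moves to its placement for $\mathcal D(b')$.

By Lemma~\ref{lem:safe}, a schedule that keeps its label keeps its letters in all cells of rank at least $j$. It rearranges videos inside those cells and redistributes videos among the other cells. No video travels farther than $W^{j-1}$. The relabeled schedule keeps its letters above rank $j$, so none of its videos travels farther than $W^j$. Fillers never move, and $\gamma_k\le5$. The total relocation cost of all schedules is therefore at most
\[
5M\cdot22(h+1)\,(2^hW^{j-1}+W^j)=220(h+1)MW^j.
\]

Hence the $2^h-1$ schedules together cost at most $220(h+1)$ times as much as the algorithm, plus a constant for the start and the first round. The algorithm's cost is unbounded. Comparing it with the cheapest schedule on longer and longer prefixes proves the theorem. \hfill$\square$

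\begin{thebibliography}{99}
\bibitem{MKC} S. Mahboob, K. Kar, and J. Chakareski, ``Decentralized collaborative video caching in 5G small-cell base station cellular networks,'' arXiv:2109.00369, 2021.
\bibitem{ST} D. Sleator and R. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol.~28, 1985.
\bibitem{Young} N. E. Young, ``On-line file caching,'' \emph{Algorithmica}, vol.~33, 2002.
\bibitem{BFR} Y. Bartal, A. Fiat, and Y. Rabani, ``Competitive algorithms for distributed data management,'' \emph{J. Comput. Syst. Sci.}, vol.~51, 1995. Preliminary version in \emph{Proc. STOC}, 1992.
\bibitem{KPR} M. Korupolu, C. G. Plaxton, and R. Rajaraman, ``Placement algorithms for hierarchical cooperative caching,'' \emph{J. Algorithms}, vol.~38, 2001.
\bibitem{Paschos} G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, ``Learning to cache with no regrets,'' arXiv:1904.09849, 2019.
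\bibitem{HD} B. Awerbuch, Y. Bartal, and A. Fiat, ``Heat \& Dump: Competitive distributed paging,'' in \emph{Proc. FOCS}, 1993.
\bibitem{ABF} B. Awerbuch, Y. Bartal, and A. Fiat, ``Distributed paging for general networks,'' \emph{J. Algorithms}, vol.~28, 1998.
\bibitem{Li} X. Li, C. G. Plaxton, M. Tiwari, and A. Venkataramani, ``Online hierarchical cooperative caching,'' \emph{Theory Comput. Syst.}, vol.~39, 2006.
\bibitem{Bartal} Y. Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' in \emph{Proc. FOCS}, 1996.
\bibitem{Slots} M. Chrobak, S. Haney, M. Liaee, D. Panigrahi, R. Rajaraman, R. Sundaram, and N. E. Young, ``Online paging with heterogeneous cache slots,'' arXiv:2206.05579, 2022.
\bibitem{CKZ} C. Coester, E. Koutsoupias, and M. Zbysi\'nski, ``The $k$-server conjecture is true,'' arXiv:2609.15979, 2026.
\bibitem{CL} M. Chrobak and L. Larmore, ``An optimal on-line algorithm for $k$ servers on trees,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
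\bibitem{LRWY} C. Lund, N. Reingold, J. Westbrook, and D. Yan, ``Competitive on-line algorithms for distributed data management,'' \emph{SIAM J. Comput.}, vol.~28, 1999.
\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' in \emph{Proc. SODA}, 2001.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{MMS} M. Manasse, L. McGeoch, and D. Sleator, ``Competitive algorithms for server problems,'' \emph{J. Algorithms}, vol.~11, 1990.
\end{thebibliography}

\end{document}
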